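# Limits of a Shared Reward Model for Out-of-Distribution Reward-Weighted Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia (2024) proposed to meta-learn one reward model (RM) and to align a policy on each new distribution by reward-weighted maximum likelihood. We bound what this scheme can achieve with the best possible RM. In our setting, the test data come from a policy whose $d$ parameters differ from the preferred ones by a Gaussian shift. The preferred parameters are randomly perturbed and then revealed to the RM. Let $J$ be the smaller of the log sample size and the range of the log weights. For every smooth policy class, the progress towards the preferred policy, measured by the Bregman divergence of the fine-tuning loss, is bounded in terms of the top $J$ eigenvalues of the shift covariance and $\sqrt J$ times the Frobenius norm of the rest. For Gaussian policies and shifts of total variance one, this is tight up to constants for every covariance once $J\gtrsim\log d$. If the shift is also isotropic, we find the exact asymptotics: halving the squared error takes $e^{(0.0268\ldots+o(1))d}$ samples. An RM tailored to the test distribution needs only polynomially many.

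## 1 Introduction

Preference learning (PL) usually trains a reward model (RM) on human comparisons and then fine-tunes a language policy against it [2]. Comparisons are expensive, so one would like a single RM to serve many data distributions. Jia [1] formulates this out-of-distribution (OOD) problem as a bilevel program. The inner problem is reward-weighted maximum likelihood [3, 4], with weights $e^{r/\beta}$ on the data of each distribution. The outer problem chooses the shared reward $r$. The main theorem of [1] bounds the average squared outer gradient after $K$ steps by $\mathcal O(1/K+1/\beta^2)$ plus a constant.

However, the purpose of the method is alignment on a new distribution, and a small gradient does not imply this. We ask how strong a guarantee on alignment could be. We give the RM unlimited capacity, exact optimization and full knowledge of the preferred policy. Its one handicap is that it is fixed before the test distribution is drawn.

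A first approach is to count information. Selection among $n$ samples moves a distribution by at most $\log n$ in Kullback–Leibler (KL) divergence [5]. Mroueh [6] turns such budgets into bounds on improvement, and Chatterjee and Diaconis [7] show that importance sampling typically needs about $e^{\mathrm{KL}}$ samples. These are the closest general limits that we know. Other work studies coverage gaps of weighted fine-tuning [8], data selection within one distribution [9], and reweighting when source and target labels are opposed [10].

The KL bounds apply equally to an RM tailored to the test distribution, so they cannot detect the cost of sharing. They are vacuous when the test distribution is within one nat of the preferred policy. We prove an exponential lower bound in that same regime.

The idea is that an RM can pull back shifts in all directions only by selecting responses with unusually small gradients, and such responses are rare in high dimension. For Gaussians, this rarity is the usual $\chi^2$ lower tail [11]. Related Gaussian phenomena appear in testing for truncation [12] and in limits on stabilizing selection in genetics [13]. We show that, at a randomly perturbed parameter, the rarity follows from smoothness and $\int\pi_\theta=1$ alone. The contributions are as follows.

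- **A lower bound for every smooth policy class.** For realizable data, a Gaussian shift and a perturbed target, we bound the progress of any shared RM by the spectrum of the shift (Theorem 1). With finitely many samples, the reward may be unbounded.
- **Matching rewards for Gaussian policies.** For shifts of total variance one and budgets above $C\log 2d$, the bound is tight up to constants for every spectrum. For isotropic shifts we obtain the exact asymptotic trade-off (Theorem 2).
- **An exponential cost of sharing.** Suppose also that the loss is strongly convex, as in [1], with bounded condition number. For a normalized isotropic shift, a tailored RM needs $\mathrm{poly}(d)$ samples where a shared RM needs $e^{\Omega(d)}$ (Corollary 1, Theorem 3). In a Gaussian example, the gap appears in the preference loss itself (Corollary 2).

## 2 Preliminaries

**Notations.** A sample $z=(x,y)$ consists of a prompt $x\sim\mathcal D_x$ and a response $y\sim\pi_\theta(\cdot|x)$, where $\theta\in\mathbb R^d$. Its law is $P_\theta(dz)=e^{-f_z(\theta)}\nu(dz)$, where $f_z(\theta)=-\log\pi_\theta(y|x)$ and $\nu$ is a fixed $\sigma$-finite measure. Write
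$$s_z(\theta)=-\nabla f_z(\theta),\qquad H_z(\theta)=\nabla^2f_z(\theta).$$
We omit arguments when they are clear. For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants.

**Reward-weighted fine-tuning.** Given independent samples $z_1,\dots,z_n\sim P_\theta$ and a reward $r$, put $w=e^{r/\beta}$ and $p_i=w(z_i)/\sum_jw(z_j)$. Up to a positive factor, the inner objective of [1] is
$$F(\vartheta)=\sum_{i=1}^np_if_{z_i}(\vartheta).\tag{1}$$
For $n=\infty$ we use the population objective $F(\vartheta)=\mathbb E[wf_z(\vartheta)]/\mathbb E[w]$. Let $\hat\theta$ be a minimizer when one exists. Exact supervised fine-tuning (SFT) returns $\theta$. The descent direction at the SFT policy is
$$\hat g=-\nabla F(\theta)=\sum_ip_is_{z_i}(\theta).$$
The Bregman divergence of $F$ is $D_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$.

A reward is any measurable real function with $\sup r-\inf r\le\beta\Delta$. Either $n$ or $\Delta$ may be infinite, provided that the *budget*
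$$J=\min\{\log n,\Delta\}$$
is positive and finite. The assumption $b\le e^r\le B$ in [1] gives $\Delta=\log(B/b)/\beta$.

**Problem Setting.** The following happen in order.

1. The preferred parameter $\theta^\circ\sim N(\theta_0,\tau^2I)$ is drawn, where $\theta_0$ is arbitrary and $\tau>0$.
2. A *shared* RM is chosen. It may depend measurably on $\theta^\circ$ and on any training data.
3. A shift $v\sim N(0,\Lambda)$ is drawn independently. Fine-tuning uses samples from $P_\theta$, where $\theta=\theta^\circ+v$.

A *tailored* RM may also depend on $v$. The eigenvalues of $\Lambda$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_j=0$ for $j>d$. Table 1 compares the methods in the simplest case.

**Table 1.** Gaussian policy with $\Lambda=I/d$ and $\log d\ll J\ll d$.

| Method | RM knows | Mean squared distance to $\theta^\circ$ |
|---|---|---|
| Exact SFT | – | $1$ |
| Best shared RM | $\theta^\circ$ | $1-(4+o(1))\sqrt{J/d}$ |
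| Best tailored RM | $\theta^\circ,v$ | at most $Cd\,e^{-J/8}$ |

## 3 Limits of a Shared Reward Model

We first compute how the fine-tuning direction responds to a shift (§3.1). This gives the lower bound (§3.2), which we match in §3.3. We then turn to tailored rewards, the preference loss and the role of $\beta$.

### 3.1 Sensitivity to the Test Distribution

**Assumption 1.** Every $f_z$ is twice continuously differentiable on $\mathbb R^d$, and $\|H_z(\theta)\|\le L$.

This is the smoothness condition in Assumption 2(2) of [1]. It does not require convexity.

Fix a reward and let $g(\theta)=\mathbb E\hat g$. Define the law $Q_\theta$ of a selected sample by $\mathbb E_{Q_\theta}h=\mathbb E\sum_ip_ih(z_i)$, or by $Q_\theta\propto wP_\theta$ if $n=\infty$. Since $np_1\le\min\{n,e^\Delta\}$ and $w/\mathbb Ew\le e^\Delta$,
$$dQ_\theta/dP_\theta\le e^J.\tag{2}$$

**Proposition 1.** *Under Assumption 1, $g$ has a bounded continuous derivative, and*
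$$\tfrac12(\nabla g+\nabla g^\top)=\mathbb E_{Q_\theta}[ss^\top-H]-\Xi_\theta,\tag{3}$$
*where $\Xi_\theta\succeq0$ and*
$$\operatorname{tr}\Xi_\theta\le\min\Big\{2LJ,\ 4\sqrt{L(d+J)\,\mathbb E\|\hat g\|^2}\Big\}.\tag{4}$$

*Proof.* The term $\Xi_\theta$ comes from the competition between samples for weight. We represent it by the first two arrivals in an exponential race. See Appendix B.

### 3.2 Lower Bound

Let $\gamma=1/(\tau\sqrt L)$ and $k=\lceil J\rceil$. Define
$$\mathcal K_J(\Lambda)=\sum_{j\le k}\lambda_j+\Big(k\sum_{j>k}\lambda_j^2\Big)^{1/2},\qquad \Gamma(\Lambda)=(2+3\gamma)L\big(\sqrt J\,\|\Lambda\|_F+3J\|\Lambda\|\big),$$
and put $G=\min\{\Gamma(\Lambda),\ (7+9\gamma)L\,\mathcal K_J(\Lambda)\}$.

**Theorem 1.** *In the setting of §2, suppose Assumption 1 holds. Every shared RM satisfies*
$$\mathbb E\langle\hat g,\theta^\circ-\theta\rangle\le\Gamma(\Lambda),\tag{5}$$
$$\mathbb E\big[F(\theta^\circ)-\inf F\big]\ge\mathbb E\,D_F(\theta^\circ,\theta)-G.\tag{6}$$

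*Proof.* See Appendix C.

When $\hat\theta$ exists, the left side of (6) equals $\mathbb ED_F(\theta^\circ,\hat\theta)$. Thus fine-tuning improves on SFT by at most $G$ in the geometry of its own loss. This geometry can depend on the reward. To obtain fixed measures of error, we use either a log-linear policy or the strong convexity assumed in [1].

**Assumption 2.** $H_z(\theta)\succeq\mu I$ for all $z,\theta$, where $\mu>0$. Write $\kappa=L/\mu$.

**Corollary 1.** *Under the hypotheses of Theorem 1, every shared RM satisfies the following.*

*(i) If Assumption 2 holds, then $\mathbb E\|\hat\theta-\theta^\circ\|^2\ge\operatorname{tr}\Lambda/\kappa-2G/L$. If also $\Lambda$ is a multiple of $I$ and $\tau^2\ge1/L$, then*
$$\mathbb E\|\hat\theta-\theta^\circ\|^2\ge\Big(\frac1\kappa-40\sqrt{J/d}\Big)\,\mathbb E\|\theta-\theta^\circ\|^2.\tag{7}$$

*(ii) Suppose there is one prompt, the response set is finite, and $\pi_\theta(y)\propto e^{\langle\theta,\varphi(y)\rangle}$. Let $\hat\pi$ be a limit of policies along a minimizing sequence of $F$. Then*
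$$\mathbb E\,\mathrm{KL}(\hat\pi\|\pi_{\theta^\circ})\ge\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi_{\theta^\circ})-G.$$

*Proof.* See Appendix C.3.

For example, take responses of $d$ binary tokens, with $\varphi(y)=y\in\{\pm1\}^d$, $\theta^\circ\sim N(0,I)$ and $\Lambda=I/d$. Here $L=1$ and the expected KL error of SFT is of constant order. For $J\le d$, no shared RM lowers it by more than $20\sqrt{J/d}$.

**Remark 1.** Preferences and prompts need not be the same in all distributions. By conditioning, Theorem 1 remains true if $\theta_0$ and $\mathcal D_x$ vary independently of $(\theta^\circ-\theta_0,v)$, even when the RM is told them.

**Remark 2.** The perturbation of $\theta^\circ$ cannot be omitted. Appendix D.4 gives a class with $\kappa=4$ and one exceptional target, at which a shared RM with $J=\mathcal O(\log d)$ removes almost all of an isotropic shift.

### 3.3 Matching Rewards

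The *Gaussian policy* has one prompt and $\pi_\theta=N(\theta,I)$, so $\mu=L=1$. Let $\mathcal E$ be the infimum of $\mathbb E\|\hat\theta-\theta^\circ\|^2$ over shared RMs.

**Theorem 2.** *Consider the Gaussian policy with $\operatorname{tr}\Lambda=1$.*

*(i) There is an absolute constant $C$ such that, if $J\ge C\log2d$, then*
$$\tfrac13\,\mathcal K_J(\Lambda)\le1-\mathcal E\le14\,\mathcal K_J(\Lambda).$$

*(ii) Let $\Lambda=I/d$, and let $\alpha\in(0,1)$ solve $-\log(1-\alpha)-\alpha=2J/d$. If $d\to\infty$, $J/\log d\to\infty$ and $J=\mathcal O(d)$, then*
$$1-\mathcal E=(1+o(1))(2\alpha-\alpha^2).$$

*Proof.* See Appendix D.1.

**Remark 3.** When also $J=o(d)$, part (ii) gives $1-\mathcal E\sim4\sqrt{J/d}$. Hence the leading constant $2$ in $\Gamma$ is optimal. The value $\mathcal E=1/2$ is reached at $J=(c_0+o(1))d$, where
$$c_0=\tfrac12\big(2^{-1/2}-1+\tfrac12\log2\big)=0.0268\ldots$$

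### 3.4 Comparison with a Tailored RM

Standard importance sampling shows that the obstruction comes from sharing the reward.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\operatorname{tr}\Lambda\le1/L$. Some tailored RM satisfies*
$$\mathbb E\|\hat\theta-\theta^\circ\|^2\le C\kappa^2L^{-1}(d+J)e^{-J/8}.$$

*Proof.* See Appendix D.2.

Take any class satisfying both assumptions, with $\Lambda=I/(Ld)$ and $\tau^2\ge1/L$. Ask for a mean squared error of $1/(2\kappa)$ times that of SFT. A tailored RM succeeds with $n=\mathrm{poly}(\kappa d)$ and $\Delta=\mathcal O(\log2\kappa d)$. By (7), a shared RM needs both $\log n$ and $\Delta$ to be at least $d/(80\kappa)^2$.

### 3.5 Evaluation with Preference Data

We now evaluate the outer objective of [1] directly. Take the Gaussian policy with $\Lambda=I/d$. Every distribution has the same preference data: $y=\theta^\circ+\xi$ is preferred to $y'=\theta^\circ+\xi'$. Here $\xi$ and $\xi'$ are independent and uniform on the spheres of radii $\sqrt d$ and $\sqrt{d+2}$. With $\sigma$ the logistic function, put
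$$\mathcal L_{\rm PL}(\vartheta)=-\mathbb E\log\sigma\big(\log\pi_\vartheta(y)-\log\pi_\vartheta(y')\big).$$
Let $\mathbf L(r)=\mathbb E\mathcal L_{\rm PL}(\hat\theta)$, $\mathbf L_{\rm SFT}=\mathbb E\mathcal L_{\rm PL}(\theta)$ and $\mathbf L_{\min}=\min\mathcal L_{\rm PL}$.

**Corollary 2.** *In this example, $\mathbf L_{\rm SFT}-\mathbf L_{\min}$ tends to a positive constant as $d\to\infty$. For $J\ge1$, every shared RM satisfies*
$$\mathbf L(r)\ge\mathbf L_{\rm SFT}-27\sqrt{J/d},$$
*while some tailored RM satisfies $\mathbf L(r)\le\mathbf L_{\min}+C\sqrt{d+J}\,e^{-J/16}$.*

*Proof.* See Appendix D.3.

### 3.6 Effects of $\beta$

The convergence bound of [1] favors a large $\beta$, but alignment can require a very small one. In the example above, take $n=\infty$, so that $J=\log(B/b)/\beta$. Lowering the preference loss by a fixed amount as $d$ grows then requires $\beta=\mathcal O(\log(B/b)/d)$. This holds for every RM architecture, outer algorithm and number of training distributions.

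## 4 Conclusion

For realizable data and a randomly perturbed target, we bounded how much of a Gaussian shift one RM can remove by reweighting. The bound holds for every smooth policy class and is tight for Gaussian policies under the conditions of Theorem 2. Consequently, the stationarity result of [1] cannot be upgraded to a dimension-free guarantee of alignment for smooth, strongly convex losses and bounded rewards.

Our results concern the solution of one weighted likelihood problem. They do not cover repeated on-policy sampling, or prompts that reveal the shift. We do not know whether $1/\kappa$ in (7) can be replaced by $1$ at the cost of a larger error term.

## A Supporting Lemmas

We repeatedly use the entropy inequality
$$\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h.\tag{8}$$
The first lemma observes that a smooth policy has a sub-Gaussian score. Its consequences follow the standard arguments in [6, 14].

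**Lemma 1.** *Suppose Assumption 1 holds and $\mathrm{KL}(Q\|P_\theta)\le j<\infty$. For $s=s_z(\theta)$ and any symmetric matrix $A$,*
$$\|\mathbb E_Qs\|^2\le2Lj,\qquad\mathbb E_Q\|As\|^2\le L\big(\|A\|_F+\sqrt{2j}\,\|A\|\big)^2.$$
*In particular, $\mathbb E_{P_\theta}s=0$ and $\mathbb E_{P_\theta}\|s\|^2\le Ld$. If $dQ/dP_\theta\le e^J$, then $\mathbb E_Q\|s\|^4\le CL^2(d+J)^2$.*

*Proof.* Smoothness gives $f_z(\theta+u)\le f_z(\theta)-\langle s,u\rangle+L\|u\|^2/2$. Since $P_{\theta+u}$ has mass one,
$$\mathbb E_{P_\theta}e^{\langle u,s\rangle}\le e^{L\|u\|^2/2}.\tag{9}$$
Assume $A\ne0$, and take $t$ with $x=tL\|A\|^2\in(0,1)$. Averaging (9) over $u\sim N(0,tA^2)$ gives
$$\mathbb E_{P_\theta}e^{t\|As\|^2/2}\le\det(I-tLA^2)^{-1/2}\le\exp\frac{tL\|A\|_F^2}{2(1-x)}.\tag{10}$$
By (8),
$$\mathbb E_Q\|As\|^2\le L\Big(\frac{2j\|A\|^2}{x}+\frac{\|A\|_F^2}{1-x}\Big).$$
The infimum over $x$ is the second claim. For the first, apply (8) and (9) with $u=\mathbb E_Qs/L$.

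Finally, (10) gives $\mathbb E_{P_\theta}e^{\|s\|^2/(4L)}\le e^{d/2}$. Under the density bound, $Q(\|s\|^2>4L(d+J+a))\le e^{-a}$ for all $a\ge0$. Integrating this tail proves the last claim. ∎

The next lemma is a form of truncated importance sampling [7, 15]. It supplies all the rewards that we construct.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\operatorname{tr}\Lambda\le1/L$ and $0<\epsilon\le1/2$. For each $(\theta^\circ,v)$, let a function $\psi(z)\in[-\infty,\infty)$, a number $c$ and a parameter $\vartheta$ satisfy the following.*

- *$R=e^{\psi+c}P_\theta$ is a probability measure.*
- *$\mathbb E_Rs_z(\vartheta)=0$, $\ \mathbb E_R\|s_z(\vartheta)\|^2\le Ld$ and $\|\vartheta-\theta\|\le\|v\|$.*
- *$\delta:=e^{c-\epsilon J}+R(\psi>(1-\epsilon)J)\le2e^{L\|v\|^2/2-\epsilon^2J}$.*

*Let $r/\beta$ be $\psi$ clipped to $[-\epsilon J,(1-\epsilon)J]$. Then $r$ is an admissible reward, and*
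$$\mathbb E\|\hat\theta-\vartheta\|^2\le C\kappa^2L^{-1}(d+J)e^{-\epsilon^2J/2}.$$

*Proof.* The range of $r/\beta$ is at most $J\le\Delta$. Condition on $(\theta^\circ,v)$, and put $h=s_z(\vartheta)$ and $M=L(d+J+L\|v\|^2)$. Since $\|h\|\le\|s_z(\theta)\|+L\|v\|$, Lemma 1 and (2) give
$$\mathbb E_R\|h\|^2+\mathbb E_{P_\theta}\|h\|^2\le3M,\qquad\mathbb E\Big\|\sum_ip_ih_i\Big\|^4\le\mathbb E_{Q_\theta}\|h\|^4\le CM^2.\tag{11}$$
We claim that
$$\mathbb E\Big\|\sum_ip_ih_i\Big\|^2\le CM\sqrt\delta.\tag{12}$$
For $\delta>1$ this follows from (11), so assume $\delta\le1$. Put $\varrho=e^{\psi+c}$ and $u=e^cw$. The clipping and $e^J\le n$ imply
$$\mathbb E_{P_\theta}|u-\varrho|\le\delta,\qquad\max\{u,|u-\varrho|\}\le\varrho+1,\qquad u/n\le\delta.$$
Let $U=\frac1n\sum_iu_i$ and $N=\frac1n\sum_iu_ih_i$, read as expectations if $n=\infty$. Since $\mathbb E_{P_\theta}\varrho h=0$, Cauchy–Schwarz gives $\|\mathbb EN\|^2\le3\delta M$. Also
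$$\mathbb E\|N-\mathbb EN\|^2\le\delta\,\mathbb E_{P_\theta}u\|h\|^2\le3\delta M.$$
In the same way $\mathbb E(U-1)^2\le\delta^2+2\delta$, so $\Pr(U<1/2)\le12\delta$.

On $\{U\ge1/2\}$, use $\|\sum_ip_ih_i\|\le2\|N\|$. On the complement, use Cauchy–Schwarz and (11). This proves (12).

Strong convexity gives $\mu\|\hat\theta-\vartheta\|\le\|\nabla F(\vartheta)\|=\|\sum_ip_ih_i\|$. It remains to average (12) over $v$. We have
$$\mathbb Ee^{L\|v\|^2/3}=\prod_j(1-2L\lambda_j/3)^{-1/2}\le\sqrt3,$$
so $\mathbb E[(1+L\|v\|^2)e^{L\|v\|^2/4}]\le C$. The assumed bound on $\delta$ finishes the proof. ∎

## B Proof of Proposition 1

For $\|u\|\le1$, smoothness gives
$$\|s_z(\theta+u)\|\le\|s_z(\theta)\|+L,\qquad e^{-f_z(\theta+u)}\le e^{-f_z(\theta)}e^{\|s_z(\theta)\|+L/2}.$$
Together with (10), these bounds justify differentiation under the integral and give continuity of the derivative.

If $n=\infty$, then $g=\mathbb E[ws]/\mathbb E[w]$ and $\nabla g=\mathbb E_{Q_\theta}[ss^\top-H]-gg^\top$. Take $\Xi_\theta=gg^\top$. All the claims follow from Lemma 1, since $\|g\|^2\le2LJ$.

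Now let $n<\infty$. For given samples, the weights $p_i$ do not depend on $\theta$. Hence
$$\nabla g=\mathbb E\sum_ip_i(s_is_i^\top-H_i)+\sum_{i\ne j}\mathbb E\,p_is_is_j^\top.\tag{13}$$
This is bounded uniformly in $\theta$ by Lemma 1. Its first term is $\mathbb E_{Q_\theta}[ss^\top-H]$. For $n=1$ we are done.

For $i\ne j$, the vector $p_is_i/(1-p_j)$ does not depend on $z_j$, and $\mathbb Es_j=0$. Therefore
$$\mathbb E\,p_is_is_j^\top=\mathbb E\Big(p_i-\frac{p_i}{1-p_j}\Big)s_is_j^\top=-\mathbb E\,\frac{p_jp_i}{1-p_j}\,s_is_j^\top.$$
Given the samples, let $t_1,\dots,t_n$ be independent exponential times with rates $w(z_1),\dots,w(z_n)$. This is the standard representation of weighted sampling without replacement [16]. The probability that $j$ arrives first and $i$ second is $p_jp_i/(1-p_j)$. Writing $(1)$ and $(2)$ for the first two arrivals, we obtain (3) with
$$\Xi_\theta=\tfrac12\,\mathbb E\big[s_{(1)}s_{(2)}^\top+s_{(2)}s_{(1)}^\top\big].$$
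For $n=2$ this is zero, so assume $n\ge3$.

The pairs $(z_i,t_i)$ are i.i.d., and $t_i$ has the continuous distribution function $T(t)=\mathbb E(1-e^{-tw})$. Condition on the third arrival time $t$. The two earlier samples, in random order, are then independent with common law
$$R_t(dz)=\frac{1-e^{-tw(z)}}{T(t)}\,P_\theta(dz).$$
Thus $\Xi_\theta=\mathbb E[m_tm_t^\top]\succeq0$, where $m_t=\mathbb E_{R_t}s$.

The density of $R_t$ is at most $1/T(t)$. It is also at most $e^\Delta$, because $1-e^{-tw}$ increases in $w$ while $(1-e^{-tw})/w$ decreases. The variable $T(t)$ is the third smallest of $n$ independent uniforms, so
$$\mathbb E\log(1/T(t))=\sum_{j=3}^n\frac1j\le\log n.$$
Hence $\mathbb E\,\mathrm{KL}(R_t\|P_\theta)\le J$. Lemma 1 now gives
$$\operatorname{tr}\Xi_\theta\le2LJ,\qquad\mathbb E\|s_{(1)}+s_{(2)}\|^2\le4\,\mathbb E\,\mathbb E_{R_t}\|s\|^2\le16L(d+J).\tag{14}$$

For the other bound in (4), condition on the samples and on $(1)=j$. The mean of $s_{(2)}$ is $\bar s=\sum_{i\ne j}p_is_i/(1-p_j)$. The point $\hat g$ lies on the segment from $s_j$ to $\bar s$, so $\langle s_j-\hat g,\bar s-\hat g\rangle\le0$. It follows that
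$$\operatorname{tr}\Xi_\theta=\mathbb E\langle s_{(1)},s_{(2)}\rangle\le\mathbb E\langle\hat g,s_{(1)}+s_{(2)}\rangle.$$
Cauchy–Schwarz and (14) complete the proof. ∎

## C Proof of the Main Theorem

### C.1 Useful Lemma

The Fisher identity says that $\mathbb E_{P_\theta}[H-ss^\top]=0$. The next lemma bounds how far selection can push this quantity upwards at a typical parameter. Averaging over the parameter is the device behind the van Trees inequality [17]. The change of variables is of a kind that is standard for Gibbs measures [18].

**Lemma 3.** *Suppose Assumption 1 holds. Let $\theta\sim N(\theta_0,\Upsilon)$ with $\Upsilon\succeq\tau^2I$, and let $Q_\theta$ be any probability kernel with $dQ_\theta/dP_\theta\le e^J$. For every $A\succeq0$,*
$$\mathbb E\,\mathbb E_{Q_\theta}\big[\operatorname{tr}(AH)-s^\top As\big]\le\Gamma(A)-2LJ\|A\|.$$

*Proof.* Assume $A\ne0$, put $\ell=L\|A\|$, and fix $0<t<1/\ell$. For each $z$, define
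$$\Phi_z(\theta)=\theta-tAs_z(\theta).$$
This map is the identity plus a contraction, so it is a $C^1$ diffeomorphism of $\mathbb R^d$. Its derivative is $I+tAH$.

The matrix $AH$ has the same eigenvalues as $A^{1/2}HA^{1/2}$. They are real, they lie in $[-\ell,\ell]$, and their squares sum to at most $\|AH\|_F^2\le L^2\|A\|_F^2$. Using $\log(1+x)\ge x-\frac{x^2}{2(1-|x|)}$ for $|x|<1$, we get
$$\log\det(I+tAH)\ge t\operatorname{tr}(AH)-\frac{t^2L^2\|A\|_F^2}{2(1-t\ell)}.\tag{15}$$

Let $e^{-V_z(\theta)}$ be the joint density of $(\theta,z)$ when $z\sim P_\theta$. With $\eta=\Upsilon^{-1}(\theta-\theta_0)$, we have $\nabla V_z=\eta-s$ and $\nabla^2V_z\preceq L(1+\gamma^2)I$. Hence
$$V_z(\Phi_z(\theta))\le V_z(\theta)+t\,s^\top As-t\langle A\eta,s\rangle+\tfrac12t^2L(1+\gamma^2)\|As\|^2.\tag{16}$$
Changing variables separately for each $z$ gives
$$\iint e^{-V_z(\Phi_z(\theta))}\det(I+tAH)\,d\theta\,\nu(dz)=1.$$
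By (15) and (16), $\mathbb E\,\mathbb E_{P_\theta}e^h\le1$ for
$$h=t\big(\operatorname{tr}(AH)-s^\top As\big)+t\langle A\eta,s\rangle-\frac{t^2\big(L^2\|A\|_F^2+L(1+\gamma^2)\|As\|^2\big)}{2(1-t\ell)}.$$
Applying (8) on the joint space yields $\mathbb E\,\mathbb E_{Q_\theta}h\le J$.

Put $X=\|A\|_F+\sqrt{2J}\|A\|$. Lemma 1 gives $\mathbb E_{Q_\theta}\|As\|^2\le LX^2$. Since $\mathbb E\|A\eta\|^2\le\|A\|_F^2/\tau^2$, it also gives
$$\big|\mathbb E\langle A\eta,\mathbb E_{Q_\theta}s\rangle\big|\le\gamma L\sqrt{2J}\,X.$$
The quantity in the lemma is therefore at most
$$\gamma L\sqrt{2J}\,X+\frac Jt+\frac{t(2+\gamma^2)L^2X^2}{2(1-t\ell)}.$$
Write $1/t=\ell+x$ and minimize over $x>0$. The result is
$$\big(\sqrt2\gamma+\sqrt{4+2\gamma^2}\big)L\sqrt J\,X+J\ell\le(2+3\gamma)L\big(\sqrt J\|A\|_F+\sqrt2J\|A\|\big)+J\ell.$$
This is at most $\Gamma(A)-2J\ell$, because $2(3-\sqrt2)\ge3$. ∎

### C.2 Proof of Theorem 1

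Write $v=v'+v''$, where $v'\sim N(0,\Lambda')$ and $v''\sim N(0,\Lambda'')$ are independent. Condition on $\theta^\circ$, $v'$ and the reward. Since the reward is shared, $g$ is now a fixed function and $v''$ keeps its law. Gaussian integration by parts and Proposition 1 give
$$-\mathbb E\langle\hat g,v''\rangle=-\mathbb E\operatorname{tr}(\Lambda''\nabla g(\theta))\le\mathbb E\,\mathbb E_{Q_\theta}\big[\operatorname{tr}(\Lambda''H)-s^\top\Lambda''s\big]+2LJ\|\Lambda''\|.$$

Now remove the conditioning. The parameter $\theta$ has law $N(\theta_0,\tau^2I+\Lambda)$. The kernel $Q_\theta$ depends on the reward, but its conditional average given $\theta$ still satisfies (2). Lemma 3 therefore yields
$$-\mathbb E\langle\hat g,v''\rangle\le\Gamma(\Lambda'').\tag{17}$$
Taking $v'=0$ proves (5).

Smoothness gives $\inf F\le F(\theta)-\|\hat g\|^2/(2L)$. By definition, $F(\theta^\circ)-F(\theta)=D_F(\theta^\circ,\theta)+\langle\hat g,v\rangle$. Thus
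$$\begin{aligned}F(\theta^\circ)-\inf F&\ge D_F(\theta^\circ,\theta)+\langle\hat g,v\rangle+\frac{\|\hat g\|^2}{2L}\\&\ge D_F(\theta^\circ,\theta)+\langle\hat g,v''\rangle-\frac L2\|v'\|^2.\end{aligned}$$
By (17), inequality (6) holds with $G$ replaced by $\frac L2\operatorname{tr}\Lambda'+\Gamma(\Lambda'')$.

The choice $\Lambda'=0$ gives $\Gamma(\Lambda)$. Alternatively, let $\Lambda'$ consist of the top $k$ eigencomponents of $\Lambda$. Then $J\|\Lambda''\|\le k\lambda_{k+1}\le\operatorname{tr}\Lambda'$, so
$$\tfrac L2\operatorname{tr}\Lambda'+\Gamma(\Lambda'')\le(7+9\gamma)L\,\mathcal K_J(\Lambda).\qquad∎$$

### C.3 Proof of Corollary 1

For (i), insert the bounds $D_F(\theta^\circ,\theta)\ge\frac\mu2\|v\|^2$ and $F(\theta^\circ)-F(\hat\theta)\le\frac L2\|\hat\theta-\theta^\circ\|^2$ into (6). In the isotropic case with $\gamma\le1$ and $J\le d$, we have $\Gamma(\Lambda)\le20L\sqrt{J/d}\operatorname{tr}\Lambda$. For $J>d$, inequality (7) is trivial.

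For (ii), $F$ is the log-partition function minus a linear function. Hence $D_F(\theta^\circ,\theta)=\mathrm{KL}(\pi_\theta\|\pi_{\theta^\circ})$.

Since $F$ is smooth and bounded below, $\nabla F\to0$ along a minimizing sequence. So $\mathbb E_{\hat\pi}\varphi$ equals the weighted feature mean in (1), and $F(\vartheta)=\mathrm{KL}(\hat\pi\|\pi_\vartheta)+\text{const}$. The KL term tends to zero along the sequence defining $\hat\pi$. Therefore $F(\theta^\circ)-\inf F=\mathrm{KL}(\hat\pi\|\pi_{\theta^\circ})$, and (6) applies. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Theorem 2

A reward $r(y)$ for the target $0$ gives the reward $r(y-\theta^\circ)$ for the target $\theta^\circ$, with the same error. We may therefore use Theorem 1 with $\tau\to\infty$, that is, with $\gamma=0$, while computing with $\theta^\circ=0$. In these coordinates $\hat\theta=v+\hat g$.

**A family of rewards.** Work in an eigenbasis of $\Lambda$ and put $\chi(a)=-\log(1-a)-a$. Let $0<\epsilon\le1/6$, and let $A=\operatorname{diag}(a_j)$ satisfy
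$$0\le a_j<1,\qquad\tfrac12\sum_j\chi(a_j)\le(1-3\epsilon)J.\tag{18}$$
Define
$$\psi(y)=-\frac12\sum_j\Big(\frac{a_jy_j^2}{1-a_j}+\log(1-a_j)\Big),\qquad c=\tfrac12v^\top Av,\qquad\vartheta=(I-A)v.$$
The function $\psi$ does not depend on $v$, so its clipping is a shared reward. Completing the square shows that $R=e^{\psi+c}P_v=N(\vartheta,I-A)$. A Gaussian integral gives
$$\log\mathbb E_Re^{\epsilon\psi}\le-\frac12\sum_j\big(\epsilon\log(1-a_j)+\log(1+\epsilon a_j)\big)\le\frac{\epsilon(1+\epsilon)}2\sum_j\chi(a_j)\le\epsilon(1-2\epsilon)J.$$
The middle step uses $\log(1+x)\ge x-x^2/2$ and $a^2/2\le\chi(a)$.

Markov's inequality now gives $R(\psi>(1-\epsilon)J)\le e^{-\epsilon^2J}$. Also $c\le\|v\|^2/2$. Thus Lemma 2 applies, and
$$\mathbb E\|\hat\theta-(I-A)v\|^2\le\zeta^2,\qquad\text{where }\zeta^2=C(d+J)e^{-\epsilon^2J/2}.$$
If $\zeta\le1$, the triangle inequality in $L^2$ yields
$$1-\mathcal E\ge\sum_j(2a_j-a_j^2)\lambda_j-3\zeta.\tag{19}$$

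**Part (i).** The upper bound is Corollary 1(i) with $\kappa=1$ and $\gamma=0$.

For the lower bound, write $\mathcal K=\mathcal K_J(\Lambda)=K_1+K_2$, where $K_1=\sum_{j\le k}\lambda_j$. Choose $a_j=1/2$ for $j\le k$ and $a_j=k\lambda_j/(2\mathcal K)$ for $j>k$. All $a_j$ are at most $1/2$, because $k\lambda_{k+1}\le K_1$. Hence
$$\sum_j\chi(a_j)\le\sum_ja_j^2\le k/2\le J,$$
and (18) holds with $\epsilon=1/6$. Moreover,
$$\sum_j(2a_j-a_j^2)\lambda_j\ge\frac32\Big(\frac{K_1}2+\frac{K_2^2}{2\mathcal K}\Big)\ge\frac{3(K_1^2+K_2^2)}{4\mathcal K}\ge\frac38\mathcal K.$$
Since $\mathcal K\ge\|\Lambda\|_F\ge d^{-1/2}$, the condition $J\ge C\log2d$ ensures $\zeta\le1$ and $3\zeta\le\mathcal K/24$. Now (19) gives $1-\mathcal E\ge\mathcal K/3$.

**Part (ii).** First note that $\alpha\ge\min\{1/2,\sqrt{2J/d}\}$, so $\alpha\sqrt d\to\infty$.

Fix $\epsilon$ and take $a_j=(1-3\epsilon)\alpha$. Since $\chi$ is convex and $\chi(0)=0$, condition (18) holds. Also $\zeta=o(d^{-1/2})$. By (19),
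$$1-\mathcal E\ge(1-3\epsilon-o(1))(2\alpha-\alpha^2),$$
and $\epsilon$ is arbitrary.

For the converse, it suffices to consider shared rewards with $\mathbb E\|\hat\theta\|^2\le1$. Then $\mathbb E\|\hat g\|^2\le4$, so (4) and Jensen's inequality give $\mathbb E\operatorname{tr}\Xi_\theta\le8\sqrt{d+J}$.

Under $P_\theta$ the score is standard normal. Apply (8) to $-t\|s\|^2/2$ with $t=\alpha/(1-\alpha)$ to get
$$\mathbb E_{Q_\theta}\|s\|^2\ge\frac{d\log(1+t)-2J}{t}=(1-\alpha)d.$$
Cauchy–Schwarz, Gaussian integration by parts and (3) now give
$$\sqrt{\mathbb E\|\hat\theta\|^2}\ge\mathbb E\langle\hat\theta,v\rangle=1+\frac{\mathbb E\operatorname{tr}\nabla g}{d}\ge1-\alpha-\frac{8\sqrt{d+J}}d.$$
Thus $1-\mathcal E\le2\alpha-\alpha^2+\mathcal O(d^{-1/2})$, and the last term is $o(\alpha)$. ∎

### D.2 Proof of Theorem 3

Apply Lemma 2 with $\psi=f_z(\theta)-f_z(\theta^\circ)$, $c=0$, $\vartheta=\theta^\circ$ and $\epsilon=1/2$. Then $R=P_{\theta^\circ}$, so Lemma 1 gives the conditions on the score.

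Smoothness gives $\psi\le-\langle s_z(\theta^\circ),v\rangle+L\|v\|^2/2$. By (9), $\mathbb E_Re^{\psi/2}\le e^{3L\|v\|^2/8}$. Hence
$$\delta\le e^{-J/2}+e^{3L\|v\|^2/8-J/4}\le2e^{L\|v\|^2/2-J/4},$$
as required. ∎

### D.3 Proof of Corollary 2

As in D.1, take $\theta^\circ=0$ and $\gamma=0$. The margin is $\log\pi_\vartheta(y)-\log\pi_\vartheta(y')=1+\langle\vartheta,\xi-\xi'\rangle$. By rotation invariance, $\mathcal L_{\rm PL}(\vartheta)=h(\|\vartheta\|)$, where
$$h(t)=\mathbb E\log(1+e^{-1-tX}),\qquad X=\xi_1-\xi_1'.$$
The variable $X$ is symmetric and $\mathbb EX^2\le4$. So $h$ is even, convex and $2$-Lipschitz, and $\mathbf L_{\min}=h(0)$.

Since $\mathbb E(\|v\|-1)^2\le\mathbb E(\|v\|^2-1)^2=2/d$,
$$|\mathbf L_{\rm SFT}-h(1)|\le2\sqrt{2/d}.\tag{20}$$
As $d\to\infty$, $X$ converges in law to $N(0,2)$ with bounded second moment. Strict convexity of the logistic loss shows that $h(1)-h(0)$ has a positive limit.

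Let $1\le J\le d$. By (5), $\mathbb E\langle v+g,v\rangle\ge1-8\sqrt{J/d}$. Lemma 1 gives $\|g\|\le\sqrt{2J}$. Therefore
$$\begin{aligned}\mathbb E\|\hat\theta\|\ge\mathbb E\|v+g\|&\ge\mathbb E\langle v+g,v\rangle-\mathbb E\big[\|v+g\|\,\big|\|v\|-1\big|\big]\\&\ge1-8\sqrt{J/d}-(1+\sqrt{2J})\sqrt{2/d}\ \ge\ 1-12\sqrt{J/d}.\end{aligned}$$
The final bound is trivial for $J>d$. Jensen's inequality gives $\mathbf L(r)\ge h(\mathbb E\|\hat\theta\|)\ge h(1)-24\sqrt{J/d}$. Combining this with (20) proves the lower bound.

For the tailored RM, use $\mathbf L(r)\le h(0)+2\,\mathbb E\|\hat\theta\|$ and Theorem 3. ∎

### D.4 An Exceptional Target

Let $\pi_\theta$ output a special response $\star$ with probability $q=\frac12e^{-\|\theta\|^2/2}$, and otherwise a sample from $N(\theta,I/2)$. Then $H_\star=I$. Every other response has
$$H=\Big(2-\frac q{1-q}\Big)I+\frac q{(1-q)^2}\,\theta\theta^\top.$$
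Since $q\le1/2$ and $q\|\theta\|^2\le1/e$, Assumptions 1 and 2 hold with $\mu=1$ and $L=4$.

Fix $\theta^\circ=0$ and $\Lambda=I/(4d)$. In Lemma 2, whose proof does not use the law of $\theta^\circ$, take $\psi=0$ at $\star$ and $\psi=-\infty$ elsewhere. Take also $c=\log(1/q)$, $\vartheta=0$ and $\epsilon=1/2$. Then $R$ is the point mass at $\star$, $s_\star(0)=0$ and $\delta=2e^{\|v\|^2/2-J/2}$. The resulting reward is shared and satisfies $\mathbb E\|\hat\theta\|^2\le C(d+J)e^{-J/8}$. This proves Remark 2.
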